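\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\dtrain}{\mathcal{D}^{\mathsf{train}}}
\newcommand{\dtest}{\mathcal{D}^{\mathsf{test}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\row}{row}
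\DeclareMathOperator{\rd}{round}
\DeclareMathOperator{\sgn}{sign}

\title{Distribution-Free Learning of Decision Trees and Tree Ensembles\\
with Distribution Shift and Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klivans, Patel, Stavropoulos and Vasilyan recently showed that membership
queries, asked before any test data arrives, make halfspaces PQ learnable with
no assumption on the training or the test distribution. Their learner never
needs to look at the test data. For conjunctions, such a learner would need
exponentially many queries, while learning from test data without queries is as
hard as PAC learning DNF.

We show that the two resources together suffice, and for a much larger class.
Our main result is a distribution-free PQ learner with queries for decision
trees, and for additive ensembles of decision trees, with $s$ leaves in total.
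It runs in time $n^{O(\log(s/\eps))}$ on $\zo^n$ and
$(ns/\eps)^{O(\log(s/\eps))}$ on $\R^n$. Even for a single tree, earlier
quasi-polynomial algorithms required a structured training distribution. The
main technical step is a theorem about cancellation: the support of any linear
combination of $s$ boxes is within Hamming distance $O(\log s)$, in both
directions, of a union of some of those boxes.

We also show that the exponent is optimal up to a factor $O(\log\log n)$ for
learners that access the test distribution by statistical queries. Under
cryptographic assumptions, the result extends neither to automata nor to
halfspaces on the hypercube with Boolean queries.
\end{abstract}

\newpage

\section{Introduction}

A predictor trained on one distribution is often deployed on another. If the
two are unrelated, no learner can promise low test error \cite{BLLP10}, unless
it may decline to predict. In \emph{PQ learning} \cite{GKKM20} the learner sees
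unlabeled test data and may abstain on individual points. It must seldom err on
the test distribution and seldom abstain on the training distribution. In
\emph{TDS learning} \cite{KSV24a} it may instead reject the test distribution
as a whole, provided that it accepts when there is no shift.

Both models allow an arbitrary test distribution, but nearly all of their
efficient algorithms need a structured training distribution, such as the
Gaussian or the uniform distribution on the hypercube
\cite{KSV24a,KSV24b,CKK+24,GSSV24,CGK+26}. There is a reason for this. Kalai
and Kanade \cite{KK21} showed that distribution-free PQ learning of a single
conjunction is as hard as PAC learning DNF. Klivans, Patel, Stavropoulos and
Vasilyan \cite{KPSV26} proved that distribution-free TDS and PQ learning are
equivalent, so the same barrier holds in both models.

The latter work also proposed a way around the barrier: let the learner ask
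\emph{membership queries} during training, before it sees any test point. In
this model it gave a polynomial-time, distribution-free learner for halfspaces
over $\R^n$. That learner uses its queries to locate the target so precisely
that every prediction it makes is correct, whatever the test distribution is.

This approach cannot handle conjunctions. A long conjunction can be zero on
every training point and every query, and yet equal one on most of the test
distribution. The same is true of a deep leaf of a decision tree. Can queries
help when the target is able to hide from them?

\subsection{Our Main Result}

We show that they can. A \emph{box} is a product of intervals, and an
\emph{$s$-box sum} over a field $\F$ is a function
$f=\sum_{j=1}^s c_j\one_{B_j}$, where the $B_j$ are boxes and $c_j\in\F$. The
boxes may overlap and may constrain any number of coordinates.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
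With membership queries, $s$-box sums can be PQ learned under arbitrary
training and test distributions in time $(ns/\eps)^{O(\log(s/\eps))}$. On
$\zo^n$ the time is $n^{O(\log(s/\eps))}$ and all queries lie in $\zo^n$.
\end{theorem}

A prediction counts as correct only if it equals $f(x)$ exactly. The sample
complexity is polynomial, and so is the time needed to make a prediction. The
theorem covers the following classes, in the TDS model as well.
\begin{itemize}
\item Decision trees with $s$ leaves, of any depth, with threshold splits on
real or Boolean features.
\item Weighted sums of such trees with $s$ leaves in total, such as
gradient-boosted trees and random forests, when a query returns the score.
\item Polynomials on $\zo^n$ with $s$ monomials, of any degree and over any
field, and DNF formulas with $s$ disjoint terms.
\item Unions of $k$ boxes, with $s=2^k$ by inclusion--exclusion.
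\end{itemize}

For decision trees on the hypercube, the time $n^{O(\log(s/\eps))}$ was known
when the training distribution is uniform \cite{KSV24a,GSSV24}. So queries
remove the distributional assumption at the cost of a constant factor in the
exponent. For arbitrary training distributions, the best bound we know of in the
literature is $2^{\widetilde O(n^{1/3}\log(1/\eps))}$ even for one conjunction,
by \cite{DKR25} and \cite{KK21}. Our bound in that case is
$n^{O(\log(1/\eps))}$, which is polynomial for each fixed $\eps$.

The algorithm depends on both of its resources. Without test data,
$\Omega(2^n)$ labels are necessary (Remark~\ref{rem:notest}). Without queries,
the same running time would give a quasi-polynomial PAC learner for DNF
\cite{KK21}.

\subsection{The Limits of Queries}

When there is no shift, decision trees are learnable with queries in polynomial
time \cite{Bsh95}, as are finite automata \cite{Ang87}, and halfspaces need no
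queries at all. One might hope that all of these results survive distribution
shift. We give three lower bounds.
\begin{itemize}
\item \emph{The running time is nearly optimal.} A TDS learner for decision
trees that has membership queries and accesses the test distribution by
statistical queries has complexity $n^{\Omega(\log s/\log\log n)}$
(Theorem~\ref{thm:sq}). Our algorithm can be run in this way.
\item \emph{Automata are hard.} TDS learning of finite automata with queries is
as hard as learning parity with noise, even under the uniform training
distribution (Theorem~\ref{thm:lpn}).
\item \emph{Halfspaces need queries outside the domain.} If one-way functions
exist, queries in $\zo^n$ do not help to PQ learn halfspaces over $\zo^n$
(Theorem~\ref{thm:halfspaces}). The use of arbitrary real queries in
\cite{KPSV26} is therefore essential.
\end{itemize}

\subsection{Technical Overview}

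The idea behind the algorithm is that a box can hide from the queries, or from
simple statistics of the test data, but not from both.

\paragraph{A Single Hidden Box.}
Suppose that the target is the indicator of a box $B$. Query the coordinatewise
median of the training data. If the answer is $0$, the median violates some
constraint of $B$, and so that constraint holds for at most half of the training
data. Condition on the constraint and repeat. After $D$ rounds, either some
median has landed in $B$, or $B$ lies inside an intersection of only $D$
constraints whose training mass is at most $2^{-D}$.

Call an intersection of at most $D$ constraints a \emph{cell}. The learner does
not know which constraints to follow, but for logarithmic $D$ it can afford to
query the median of every cell. When the test data arrives, it abstains on the
cells that are much heavier under the test distribution than under the training
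distribution. Every box that the queries missed now has little test mass on
which the learner predicts.

\paragraph{Cancellation.}
The difference between two box sums is again a box sum, but its terms can
cancel. A median may lie in many of its boxes and still receive the value $0$.
We prove that this cannot hide much (Theorem~\ref{thm:structure}). Every point
in the support of an $s$-box sum is within Hamming distance $O(\log s)$ of one
of the boxes, chosen so that \emph{all} points of that box are within distance
$O(\log s)$ of the support. We therefore query a Hamming ball of radius
$O(\log s)$ around each median. If a box sum vanishes on these balls, its
support lies near boxes that are far from every median. An error-tolerant form
of the halving argument then covers the support by light cells.

\paragraph{Finding a Hypothesis.}
We do not know how to find a short box sum that fits the answers. We fit a
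weighted automaton instead, using linear algebra. A general automaton can hide
from both queries and test data, as our second lower bound shows. However, the
automaton that we build errs only where one of its defining linear relations
fails. Each relation is a combination of restrictions of the target, and hence
is itself an $s$-box sum that vanishes on the balls. So the preceding argument
applies.

\subsection{Related Work}

\paragraph{PQ and TDS Learning.}
The query model that we study is from \cite{KPSV26}. The halfspace learner there
works in the reliable and probably useful model of Rivest and Sloan
\cite{RS88}, which allows no test data and no errors. Kivinen \cite{Kiv90}
proved exponential sample lower bounds in that model. Our test phase repeatedly
discards a region that is heavy under the test distribution and light under the
training distribution. This method is due to earlier work on PQ learning
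\cite{GKKM20,KK21,GSSV24,CGK+26}. There, the regions come from an oracle or from
sandwiching polynomials for a structured distribution. Here the queries ensure
that narrow conjunctions suffice under every distribution.

\paragraph{Learning with Queries.}
Without shift, decision trees are learnable from examples in time
$n^{O(\log s)}$ \cite{EH89}. With membership and equivalence queries, there are
polynomial-time algorithms for decision trees \cite{Bsh95}, sparse polynomials
\cite{SS96}, and multiplicity automata \cite{BBB+00}, the last of which has been
applied to classes of boxes \cite{BK98}. Our Algorithm~\ref{alg:fit} is the
construction of \cite{Ang87,BBB+00}, run on a fixed set of suffixes. Those
algorithms become PAC learners by drawing counterexamples from labeled data,
which a PQ learner lacks for the test distribution. Our contribution is to show
which suffixes make counterexamples unnecessary. The use of signatures to
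disable queries is due to Angluin and Kharitonov \cite{AK95}.

\paragraph{Containers and Identity Testing.}
Using a majority vote to choose queries is a classical idea in exact learning
\cite{Heg95}, and the potential in Lemma~\ref{lem:container} is that of the
weighted majority algorithm \cite{LW94}. Enclosing each set of a large family in
a set with a short description is the container method \cite{KW82}. Braverman,
Kol, Moran and Saxena \cite{BKMS21} gave containers for halfspaces, whose number
is exponential in the dimension. Theorem~\ref{thm:structure} is related to the
fact that a nonzero multilinear polynomial with $s$ monomials is nonzero within
distance $\log s$ of the all-ones point \cite{CDGK91,RB91}, and to rank
concentration \cite{ASS13}. For box sums no fixed point plays this role, since
any single point is a box.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are in base $2$. We assume $n,s\ge2$ and write $\ell=\log s$. The
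support of a function $e$ is $\supp(e)=\{x:e(x)\neq0\}$. We write $\dist$ for
Hamming distance, between two points or from a point to a set, and
$N_r(B)=\{x:\dist(x,B)\le r\}$. The uniform distribution on $\zo^n$ is $\U$.
Arithmetic in $\F$, and arithmetic and comparisons in $\R$, have unit cost.

The sides of a box in $\R^n$ may be open, closed, half-open or unbounded. A
\emph{grid} is a set $G=[K_1]\times\dots\times[K_n]$, and $K$ denotes an upper
bound on the $K_i$. We regard $\zo^n$ as a grid with $K=2$. Boxes in a grid are
always taken to be nonempty. For a box $B=\prod_i[a_i,b_i]$ in $G$, the
\emph{projection} of $y\in G$ onto $B$ is given by
\[
\pi_B(y)_i=\min\{b_i,\max\{a_i,y_i\}\}.
\]
A point $z$ is \emph{between} $y$ and $x$ if
$\min(x_i,y_i)\le z_i\le\max(x_i,y_i)$ for every $i$.

\subsection{TDS and PQ Learning with Queries}

A learner for a class $\mathcal C$ works in two phases. In the training phase it
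draws examples from $\dtrain$ labeled by an unknown $f\in\mathcal C$, and it may
ask for the value of $f$ at any point of the domain. In the test phase it draws
unlabeled examples from $\dtest$ and may ask no more queries. The learner is
\emph{distribution-free} if its guarantee holds for all $\dtrain$ and $\dtest$.

\begin{definition}[PQ Learning with Queries \cite{GKKM20,KPSV26}]
An $(\eps,\delta)$-PQ learner outputs a hypothesis $h$ and a $\zo$-valued
selector $g$ such that, with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] (\emph{accuracy})
$\Pr_{\mathbf x\sim\dtest}[h(\mathbf x)\ne f(\mathbf x)\text{ and }g(\mathbf x)=1]\le\eps$, and
\item[(b)] (\emph{rejection rate}) $\Pr_{\mathbf x\sim\dtrain}[g(\mathbf x)=0]\le\eps$.
\end{enumerate}
\end{definition}

\begin{definition}[TDS Learning with Queries \cite{KSV24a,KPSV26}]
An $(\eps,\delta)$-TDS learner either rejects, or accepts and outputs a
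hypothesis $h$. With probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] (\emph{soundness}) if it accepts, then
$\Pr_{\mathbf x\sim\dtest}[h(\mathbf x)\ne f(\mathbf x)]\le\eps$, and
\item[(b)] (\emph{completeness}) if $\dtest=\dtrain$, then it accepts.
\end{enumerate}
\end{definition}

An $(\eps,\delta)$-PQ learner gives a $(4\eps,2\delta)$-TDS learner
\cite{KSV24a}: estimate $\Pr_{\dtest}[g=0]$ to within $\eps$, and accept if the
estimate is at most $2\eps$. Thus upper bounds pass from PQ to TDS learning, and
lower bounds pass in the other direction.

\section{PQ Learning Box Sums with Queries}

This section proves our main result.

\begin{theorem}[PQ Learning of Box Sums]\label{thm:main}
Let $\F$ be a field and let $\eps,\delta\in(0,1/2)$.
Algorithm~\ref{alg:main} is a distribution-free $(\eps,\delta)$-PQ learner with
queries for $s$-box sums $f:\R^n\to\F$. It runs in time
\[
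(ns/\eps)^{O(\log(s/\eps))}\cdot\poly(\log(1/\delta))
\]
and draws $\poly(n,s,1/\eps,\log(1/\delta))$ examples from each distribution.
Its hypothesis and selector are deterministic and can be evaluated in time
$\poly(n,s,1/\eps)$. On the domain $\zo^n$, it queries only points of $\zo^n$
and runs in time $n^{O(\log(s/\eps))}\cdot\poly(\log(1/\delta))$.
\end{theorem}

We work on a grid $G$ until Section~\ref{sec:proof}. We first describe the
support of a box sum, then choose the queries, and then build the hypothesis.

\subsection{The Support of a Box Sum}

\begin{theorem}[Cancellation Is Local]\label{thm:structure}
Let $e=\sum_j c_j\one_{B_j}$ be a linear combination of at most $s$ boxes in a
grid, over any field. For every $x\in\supp(e)$ there is an index $j$ such that
\begin{enumerate}
\item[(i)] $\dist(x,B_j)\le5\ell$, and
\item[(ii)] $\dist(p,\supp(e))\le11\ell$ for every $p\in B_j$.
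\end{enumerate}
\end{theorem}

We begin with the case of a function supported on one point of a Boolean cube.

\begin{lemma}\label{lem:point}
Suppose that a linear combination of the indicators of at most $s$ nonempty
subcubes of $\zo^m$ is nonzero at $1^m$ and zero elsewhere. Then one of the
subcubes fixes all but at most $\ell$ coordinates to $1$.
\end{lemma}

\begin{proof}
For $J\subseteq[m]$ define the linear functional
\[
\Lambda_J(\phi)=\sum_{u\in\zo^m:\ u_i=1\text{ for all }i\notin J}
(-1)^{|\{i:\,u_i=0\}|}\,\phi(u).
\]
On the given combination, $\Lambda_J$ returns the value at $1^m$, which is
nonzero. So for every $J$, it is nonzero on the indicator of some subcube.

On a product $\phi(u)=\prod_i\phi_i(u_i)$ we have
$\Lambda_J(\phi)=\prod_{i\in J}(\phi_i(1)-\phi_i(0))\prod_{i\notin J}\phi_i(1)$.
For the indicator of a subcube, this is nonzero exactly when $J$ contains every
coordinate fixed to $0$ and no free coordinate. If $t$ coordinates are not fixed
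to $1$, a uniformly random $J$ has this property with probability $2^{-t}$.
These probabilities sum to at least $1$ over the subcubes, so one of the
subcubes has $2^{-t}\ge1/s$.
\end{proof}

The next lemma says that if we walk toward the support from any point $y$, then
the first point of the support that we can reach is close to the projection of
$y$ onto one of the boxes.

\begin{lemma}\label{lem:projection}
Let $e$ be as in Theorem~\ref{thm:structure}. For all $x\in\supp(e)$ and
$y\in G$, there are a point $z\in\supp(e)$ between $y$ and $x$ and an index $j$
such that $\dist(z,\pi_{B_j}(y))\le\ell$.
\end{lemma}

\begin{proof}
Among the points of $\supp(e)$ between $y$ and $x$, let $z$ minimize
$\|z-y\|_1$. Let $M=\{i:z_i\ne y_i\}$. For $i\in M$, let $z_i^-$ be the neighbor
of $z_i$ in the direction of $y_i$. Consider the Boolean cube
\[
H=\prod_{i\in M}\{z_i^-,z_i\}\times\prod_{i\notin M}\{y_i\}.
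\]
Every point of $H$ other than $z$ is between $y$ and $x$ and is closer to $y$
than $z$ is. So on $H$ the function $e$ is nonzero only at $z$. Each box meets
$H$ in a subcube or not at all. By Lemma~\ref{lem:point}, some box
$B_j=\prod_iI_i$ meets $H$ and has $z_i\in I_i$ and $z_i^-\notin I_i$ for all
but at most $\ell$ indices $i\in M$. For each such index, $z_i$ is the point of
$I_i$ nearest to $y_i$, so $\pi_{B_j}(y)_i=z_i$. For $i\notin M$ we have
$y_i\in I_i$, because $B_j$ meets $H$, and so $\pi_{B_j}(y)_i=y_i=z_i$.
\end{proof}

We apply this lemma twice. A walk from a random corner of the grid selects the
box, and a walk from a point of that box proves (ii).

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\bm\xi\in\{\pm1\}^n$ be uniform. Let $\mathbf y_i=K_i$ if $\bm\xi_i=+1$,
and $\mathbf y_i=1$ otherwise. For a box $B=\prod_i[a_i,b_i]$, the projection
$\bm\kappa=\pi_B(\mathbf y)$ is the corner of $B$ with $\bm\kappa_i=b_i$ if
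$\bm\xi_i=+1$, and $\bm\kappa_i=a_i$ otherwise. By Lemma~\ref{lem:projection}
and averaging, we can fix $B=B_j$ so that the event
\[
\mathcal E:\quad\text{some }\mathbf z\in\supp(e)\text{ between }\mathbf y
\text{ and }x\text{ has }\dist(\mathbf z,\bm\kappa)\le\ell
\]
has probability at least $1/s=2^{-\ell}$. We show that this box has both
properties.

For (i), let $t=\dist(x,B)$, the number of indices with $x_i\notin[a_i,b_i]$.
Call such an index \emph{outward} if $x_i>b_i$ and $\bm\xi_i=+1$, or if
$x_i<a_i$ and $\bm\xi_i=-1$. The number of outward indices has distribution
$\mathrm{Bin}(t,1/2)$. At an outward index, every value between $\mathbf y_i$
and $x_i$ lies outside $[a_i,b_i]$, and so differs from $\bm\kappa_i$. Hence on
$\mathcal E$ there are at most $\ell$ outward indices.
Fact~\ref{fact:binomial} gives $2^{-\ell}\le2^{\ell-2t/5}$, that is,
$t\le5\ell$.

For (ii), suppose that some $p\in B$ has $\dist(p,\supp(e))>11\ell$. For each
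box $B_k$ define
\[
q^k=\pi_{B_k}(p),\qquad M_k=\{i:q^k_i\ne p_i\}.
\]
These do not depend on $\bm\xi$. Suppose that $\mathcal E$ holds with witness
$\mathbf z$. Lemma~\ref{lem:projection} gives a point $\mathbf z'\in\supp(e)$
between $p$ and $\mathbf z$, and an index $k$, with
$\dist(\mathbf z',q^k)\le\ell$. In particular,
\[
|M_k|=\dist(p,q^k)\ge\dist(p,\mathbf z')-\ell>10\ell.
\]
All but at most $2\ell$ indices $i\in M_k$ satisfy both $\mathbf z'_i=q^k_i$ and
$\mathbf z_i=\bm\kappa_i$. Take such an index. If $q_i^k>p_i$, then
\[
\bm\kappa_i=\mathbf z_i\ge\mathbf z'_i>p_i\ge a_i,
\]
so $\bm\xi_i=+1$. In the same way, $q_i^k<p_i$ forces $\bm\xi_i=-1$.

Thus $\mathcal E$ implies that, for some $k$ with $|M_k|>10\ell$, the vector
$\bm\xi$ differs from the fixed pattern $\sgn(q^k-p)$ on at most $2\ell$
indices of $M_k$. For each such $k$, Fact~\ref{fact:binomial} bounds the
probability of this by $2^{2\ell-2|M_k|/5}<s^{-2}$. A union bound gives
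$\Pr[\mathcal E]<1/s$, a contradiction.
\end{proof}

\subsection{Choosing the Queries}\label{sec:queries}

Fix an integer $D\ge2$ and a distribution $\hP$ on $G$. Later, $\hP$ will be the
empirical training distribution.

\begin{definition}[Cells, Medians and Probes]\label{def:probes}
A \emph{cell} is an intersection of at most $D$ sets of the form
$\{x\in G:x_i\le t\}$ or $\{x\in G:x_i\ge t\}$. For each cell $C$ with
$\hP(C)>0$, fix a \emph{median} $\med(C)\in G$ such that, for every $i$,
\[
\Pr_{\mathbf x\sim\hP}[\mathbf x_i<\med(C)_i\mid\mathbf x\in C]\le\tfrac12,
\qquad
\Pr_{\mathbf x\sim\hP}[\mathbf x_i>\med(C)_i\mid\mathbf x\in C]\le\tfrac12.
\]
The \emph{probe set} $S$ consists of all points of $G$ within Hamming distance
$16\ell$ of a median. Let $r=\lfloor5\ell\rfloor$. A box $B$ is \emph{remote} if
$N_r(B)$ contains no median.
\end{definition}

There are at most $(2nK)^D$ cells, and $|S|\le(2nK)^D(nK)^{16\ell}$.

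\begin{lemma}\label{lem:remote}
Let $e=\sum_jc_j\one_{B_j}$ be a combination of at most $s$ boxes that vanishes
on $S$. Then every point of $\supp(e)$ lies in $N_r(B_j)$ for some remote $B_j$.
\end{lemma}

\begin{proof}
Given $x\in\supp(e)$, take $B_j$ from Theorem~\ref{thm:structure}. By (i),
$x\in N_r(B_j)$. If a median were in $N_r(B_j)$, then by (ii) it would be within
distance $r+11\ell\le16\ell$ of $\supp(e)$, and $S$ would meet $\supp(e)$.
\end{proof}

\begin{lemma}\label{lem:container}
If $B$ is remote, then $N_r(B)$ is covered by at most $2^D$ cells whose
$\hP$-masses sum to at most $2^r(3/4)^D$.
\end{lemma}

\begin{proof}
Write $B=\prod_i[a_i,b_i]$. We grow a binary tree whose leaves partition $G$. A
node at depth $d$ carries a cell $C$, defined by $d$ constraints, and a set
$V\subseteq[n]$ such that $x_i\notin[a_i,b_i]$ for all $x\in C$ and $i\in V$.
The root carries $(G,\emptyset)$.

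If $|V|=r+1$, the node is a \emph{discarded} leaf. Its cell is disjoint from
$N_r(B)$. Otherwise, if $d=D$ or $\hP(C)=0$, the node is a \emph{kept} leaf. In
the remaining case, $\med(C)$ is defined and lies outside $B$ in at least $r+1$
coordinates. One of them, $i$, is not in $V$. Suppose that $\med(C)_i<a_i$; the
case $\med(C)_i>b_i$ is symmetric. We give the node the two children
\[
\bigl(C\cap\{x_i\ge a_i\},\ V\bigr)
\qquad\text{and}\qquad
\bigl(C\cap\{x_i\le a_i-1\},\ V\cup\{i\}\bigr).
\]
By the definition of the median, the first child receives a fraction
$\theta\le1/2$ of the mass of $C$.

Give each node the weight $\hP(C)\,2^{-|V|}(4/3)^d$. The total weight of the two
children is the weight of their parent times
$\frac43(\theta+\frac{1-\theta}2)\le1$. So the weights of the leaves sum to at
most $1$. There are at most $2^D$ kept leaves, and they cover $N_r(B)$. Those of
positive mass have $d=D$ and $|V|\le r$, so their masses sum to at most
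$2^r(3/4)^D$.
\end{proof}

\subsection{Building the Hypothesis}

For a prefix $u\in[K_1]\times\dots\times[K_i]$ and a point $x\in G$, let
$(u,x_{>i})$ be the point obtained from $x$ by replacing its first $i$
coordinates with $u$. Define
\[
\row(u)=\bigl(f(u,y_{>i})\bigr)_{y\in S}\in\F^S.
\]
This vector can be obtained with $|S|$ queries.

\begin{algorithm}[h]
\caption{$\textsc{Fit}(f,S)$}\label{alg:fit}
\KwIn{Query access to $f:G\to\F$, and the probe set $S$}
\KwOut{A hypothesis $h_G:G\to\F$}
Let $U_0$ contain only the empty prefix\;
\For{$i=1,\dots,n$}{
  Query $\row(ua)$ for all $u\in U_{i-1}$ and $a\in[K_i]$\;
  Choose $U_i\subseteq U_{i-1}\times[K_i]$ whose rows form a basis for the span
  of these rows\;
  Compute matrices $M_i(a)\in\F^{U_{i-1}\times U_i}$ with
  $\row(ua)=\sum_{v\in U_i}M_i(a)_{u,v}\row(v)$\;
}
\Return{$h_G(x)=M_1(x_1)M_2(x_2)\cdots M_n(x_n)\,(f(v))_{v\in U_n}$, read as $0$
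if some $U_i$ is empty}\;
\end{algorithm}

\begin{lemma}\label{lem:fit}
Let $f=\sum_jc_j\one_{B_j}$ be a combination of at most $s$ boxes in $G$. Then
$|U_i|\le s$ for all $i$, so Algorithm~\ref{alg:fit} makes at most $nsK|S|$
queries. Moreover, $\{x\in G:h_G(x)\ne f(x)\}$ is covered by at most $s2^D$
cells whose $\hP$-masses sum to at most $s^6(3/4)^D$.
\end{lemma}

\begin{proof}
Let $B_j^{(i)}$ be the box obtained from $B_j$ by removing its constraints on
the first $i$ coordinates. For every prefix $u$ of length $i$, the function
$x\mapsto f(u,x_{>i})$ is a linear combination of the indicators of the boxes
$B_j^{(i)}$. The rows at level $i$ therefore lie in a space of dimension at most
$s$, which gives $|U_i|\le s$.

For $i\in[n]$, $u\in U_{i-1}$ and $a\in[K_i]$, define the residual
\[
e_{i,u,a}(x)=f(ua,x_{>i})-\sum_{v\in U_i}M_i(a)_{u,v}\,f(v,x_{>i}).
\]
It is a linear combination of the same boxes $B_j^{(i)}$, and it vanishes on $S$
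by the choice of $M_i(a)$.

Suppose that all residuals vanish at $x$. Then the column vectors
$F_i=(f(v,x_{>i}))_{v\in U_i}$ satisfy $F_{i-1}=M_i(x_i)F_i$ for every $i$.
Since $F_0=f(x)$ and $F_n=(f(v))_{v\in U_n}$, we get $f(x)=h_G(x)$.

So every error lies in the support of some residual. By Lemma~\ref{lem:remote},
it lies in $N_r(B_j^{(i)})$ for some remote box $B_j^{(i)}$. For fixed $j$, the
boxes $B_j^{(i)}$ increase with $i$, so it is enough to use the largest $i$ for
which $B_j^{(i)}$ is remote. The errors are thus covered by the
$r$-neighborhoods of at most $s$ remote boxes. Apply Lemma~\ref{lem:container}
to each of them, and use $2^r\le s^5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

It remains to reduce $\R^n$ to a grid and to construct the selector. We use the
parameters
\begin{equation}\label{eq:params}
D=\Bigl\lceil15\log s+5\log\frac2\eps\Bigr\rceil,\qquad
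L=\Bigl\lceil\frac{8ns}{\eps^2}\Bigr\rceil,\qquad
K=2L+1,\qquad
\alpha=\frac{\eps^2}{4s(2^D+2n)},
\end{equation}
and the sample size $m=\lceil C_0\,\alpha^{-3}(D\log(2nK)+\log(1/\delta))\rceil$,
where $C_0$ is a large constant. Note that $2^D$ and $1/\alpha$ are at most
$\poly(n,s,1/\eps)$.

\paragraph{The Grid.}
Let $\hP$ be the empirical distribution of $m$ training points. In coordinate
$i$, the \emph{cut points} are the quantiles
$\min\{t:\hP(x_i\le t)\ge k/L\}$ for $k\in[L]$. They divide $\R$ into at most
$K$ \emph{bins}: the cut points themselves, and the open intervals that remain.
Each open bin has mass at most $1/L$ under the $i$th marginal of $\hP$.

Choose one representative in each bin, and let $G\subseteq\R^n$ be the product
of the $n$ sets of representatives. We view $G$ as a grid through the order in
each coordinate. Let $\rd:\R^n\to G$ replace each coordinate by the
representative of its bin. We identify a subset of $G$ with its preimage under
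$\rd$. Distributions on $\R^n$ then act as distributions on $G$, and each cell
is an intersection of at most $D$ axis-parallel halfspaces. On the domain
$\zo^n$, we instead take $G=\zo^n$ and $K=2$, and $\rd$ is the identity.

\begin{algorithm}[h]
\caption{$\textsc{Learn-Box-Sum}(s,\eps,\delta)$}\label{alg:main}
\KwIn{Samples from $\dtrain$ and query access to $f$, followed by samples from
$\dtest$}
\KwOut{A hypothesis $h$ and a selector $g$}
\tcc{Training phase}
Draw $m$ points from $\dtrain$, and form $\hP$, $G$ and $\rd$\;
Compute the probe set $S$ of Definition~\ref{def:probes}\;
Set $h_G\gets\textsc{Fit}(f|_G,S)$ and $h\gets h_G\circ\rd$\;
\tcc{Test phase}
Let $\hQ$ be the empirical distribution of $m$ points from $\dtest$, and set
$X\gets\emptyset$\;
\While{some cell $C$ has $\hQ(C\setminus X)>(\hP(C)+\alpha)/\eps$}{
  $X\gets X\cup C$\;
}
\Return{$h$ and $g=1-\one_X$}\;
\end{algorithm}

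\begin{lemma}\label{lem:cover}
For every training sample, the set $\{x:h(x)\ne f(x)\}$ is covered by at most
$s(2^D+2n)$ cells whose $\hP$-masses sum to at most $\eps^2/2$.
\end{lemma}

\begin{proof}
An error at $x$ requires $h_G(\rd(x))\ne f(\rd(x))$ or $f(\rd(x))\ne f(x)$.

The restriction $f|_G$ is a combination of at most $s$ boxes in $G$. By
Lemma~\ref{lem:fit}, the points of the first kind are covered by at most $s2^D$
cells of total mass at most $s^6(3/4)^D\le s^62^{-2D/5}\le\eps^2/4$.

If $x$ is of the second kind, then for some $i$ and $j$, exactly one of $x_i$
and $\rd(x)_i$ lies in the $i$th side of $B_j$. These two numbers share a bin,
which must be open and must contain an endpoint of that side. There are at most
$2ns$ such bins over all coordinates. Each defines a cell of mass at most $1/L$,
for a total of at most $2ns/L\le\eps^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
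Each iteration of the loop increases $\hQ(X)$ by more than $\alpha$, so there
are at most $1/\alpha$ iterations. With probability at least $1-\delta$, both of
the following statements hold.
\begin{enumerate}
\item[(E1)] Every cell $C$ has $\dtrain(C)\le\hP(C)+\alpha$.
\item[(E2)] For every cell $C$ and every union $Y$ of at most $1/\alpha$ cells,
$\dtest(C\setminus Y)\le\hQ(C\setminus Y)+\alpha$.
\end{enumerate}
For (E1), the intersections of at most $D$ axis-parallel halfspaces cut out at
most $(2n(t+1))^D$ subsets of any $t$ points. This class therefore has VC
dimension $O(D\log(nD))$. It contains all cells, whatever the grid is, and
Fact~\ref{fact:vc} applies. For (E2), condition on the training sample. The
statement then concerns a fixed family of at most $((2nK)^D+1)^{1+1/\alpha}$
sets, whose VC dimension is $O(\alpha^{-1}D\log(2nK))$, and Fact~\ref{fact:vc}
applies again. Assume (E1) and (E2) from now on.

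\emph{Rejection rate.} Let $C_1,C_2,\dots$ be the cells chosen by the loop, and
let $X_t=C_1\cup\dots\cup C_t$. The sets $C_t\setminus X_{t-1}$ are disjoint, so
\[
\dtrain(X)\le\sum_t\bigl(\hP(C_t)+\alpha\bigr)
\le\eps\sum_t\hQ(C_t\setminus X_{t-1})\le\eps.
\]

\emph{Accuracy.} By the stopping condition and (E2), every cell $C$ satisfies
\[
\dtest(C\setminus X)\le\frac{\hP(C)+\alpha}\eps+\alpha\le\frac{\hP(C)+2\alpha}\eps.
\]
Summing over the cells of Lemma~\ref{lem:cover} and using \eqref{eq:params}, we
obtain
\[
\Pr_{\mathbf x\sim\dtest}[h(\mathbf x)\ne f(\mathbf x)\text{ and }g(\mathbf x)=1]
\le\frac1\eps\Bigl(\frac{\eps^2}2+2\alpha s(2^D+2n)\Bigr)=\eps.
\]

\emph{Complexity.} All queries precede the test phase. Every step takes time
polynomial in $n$, $s$, $K$, $m$, $|S|$ and the number of cells. The last two
quantities are $(nK)^{O(\log(s/\eps))}$. Taking $K=O(ns/\eps^2)$ on $\R^n$, and
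$K=2$ on $\zo^n$, gives the stated running times. To evaluate $h$, we round and
multiply $n$ matrices of dimensions at most $s$. To evaluate $g$, we check at
most $1/\alpha$ cells.
\end{proof}

\begin{remark}\label{rem:sq}
The selector depends only on unlabeled data, so one selector serves all $s$-box
sums at once. The test phase can also be run with statistical queries. Replace
$\hQ(C\setminus X)$ by an estimate of $\dtest(C\setminus X)$ with tolerance
$\alpha/2$, and raise the threshold of the loop by $\alpha/2$. The proof then
goes through with $\dtest$ in place of $\hQ$.
\end{remark}

\begin{remark}\label{rem:notest}
A $(0.1,0.1)$-PQ learner that ignores the test data needs $\Omega(2^n)$ labels,
even for conjunctions. Run it with $\dtrain=\U$ and $f\equiv0$. Since $\dtest$
might be $\U$, with probability at least $0.9$ it predicts $0$ on at least a
$0.8$ fraction of the cube. Now let $f$ be the indicator of a random point, and
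put all test mass on that point. A learner that sees $o(2^n)$ labels has the
same run with probability $1-o(1)$, and so has error $1$ with probability at
least $0.72-o(1)$.
\end{remark}

\section{Lower Bounds for Learning with Queries}

\subsection{A Nearly Matching Bound for Decision Trees}

We use the statistical query model for TDS learning from \cite{KSV24b}, with
membership queries added. The training phase is unrestricted. In the test phase,
the learner submits functions $\phi:\zo^n\to[-1,1]$ and receives
$\E_{\dtest}[\phi]$ up to an additive tolerance. We say that the learner has
\emph{complexity} $T$ if it uses at most $T$ training examples, membership
queries and statistical queries in total, with tolerance at least $1/T$. The
proof below uses the Fourier argument of \cite{BFJ+94}.

\begin{theorem}\label{thm:sq}
Let $n$ be sufficiently large and let $\log^5n\le s\le n$. In this model, every
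$(0.1,0.1)$-TDS learner for decision trees with $s$ leaves on $\zo^n$ has
complexity $n^{\Omega(\log s/\log\log n)}$, even when $\dtrain=\U$.
\end{theorem}

\begin{proof}
Set $k=\lfloor\frac12\log s\rfloor$, $w=k(1+\lceil\log n\rceil)$ and
$d=\lfloor k/\log(w+1)\rfloor$. Then $w+1\le\log^2n$, so $d\ge1$ and
$d=\Omega(\log s/\log\log n)$. Suppose that a learner has complexity
$T\le n^{d/4}$.

Choose $v_1,\dots,v_w\in\F_2^k$ such that the first $k$ are the unit vectors and
any $d$ of them are linearly independent. This can be done greedily, since at
most $(w+1)^{d-1}<2^k$ vectors are sums of fewer than $d$ earlier ones. The code
$\Gamma=\{(\langle v_t,u\rangle)_{t\in[w]}:u\in\F_2^k\}$ has dimension $k$, and
every nonzero word of $\Gamma^\perp$ has weight more than $d$.

Choose a random injection $\mathbf J:[w]\to[n]$ and a uniform
$\bm\omega\in\F_2^w$, and let $f(x)=1$ exactly when
$x_{\mathbf J}+\bm\omega\in\Gamma$. A decision tree can read the first $k$ of
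these coordinates and then check the others one at a time. It has at most
$2^kw\le s$ leaves. Let $\U_f$ be uniform on $f^{-1}(1)$, and let
$\dtest=\frac12\U+\frac12\U_f$.

Any fixed point $x$ has $f(x)=1$ with probability $2^{k-w}\le n^{-k}$. For any
fixed $\phi:\zo^n\to[-1,1]$, Fourier expansion gives
\[
\E_{\U_f}[\phi]-\E_\U[\phi]
=\sum_{\beta\in\Gamma^\perp\setminus\{0\}}
(-1)^{\langle\beta,\bm\omega\rangle}\,\widehat\phi\bigl(\mathbf J(\supp\beta)\bigr).
\]
The signs are orthonormal as functions of $\bm\omega$. By Parseval's identity,
the mean square of this difference is therefore at most
\[
\sum_{A\subseteq[n]:\,|A|>d}\widehat\phi(A)^2\,
\Pr\bigl[A\subseteq\mathbf J([w])\bigr]\le(w/n)^d.
\]
So $\E_\U[\phi]$ is a legal answer to $\phi$ except with probability
$T^2(w/n)^d$.

Consider the \emph{null run} of the learner, in which every label is $0$ and
each statistical query $\phi$ is answered by $\E_\U[\phi]$. It is independent of
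$(\mathbf J,\bm\omega)$. It is a legal run for the zero function with no shift,
so with probability at least $0.9$ it accepts with $\Pr_\U[h=1]\le0.1$. The
average of $\U_f$ over $(\mathbf J,\bm\omega)$ is $\U$. By Markov's inequality,
such an $h$ has $\Pr_{\U_f}[h=1]\le1/2$ with probability at least $0.8$, and
then its error on $\dtest$ is at least $1/4$.

Now run the learner on $(f,\dtest)$, with the oracle that answers $\E_\U[\phi]$
whenever this is legal. This run coincides with the null run except with
probability $Tn^{-k}+T^3(w/n)^d=o(1)$. It therefore violates soundness with
probability at least $0.72-o(1)$, a contradiction.
\end{proof}

\subsection{Automata}

The hypothesis of Algorithm~\ref{alg:fit} is an automaton, so it is natural to
ask whether the target can be one too. In the problem of \emph{learning parity
with noise} (LPN) in dimension $k$, one must distinguish uniform samples in
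$\F_2^{k+1}$ from samples $(\mathbf a,\langle\mathbf a,\sigma\rangle+\bm\eta)$.
Here $\sigma\in\F_2^k$ is unknown, $\mathbf a$ is uniform, and $\bm\eta=1$ with
probability $1/8$. This is conjectured to require time $2^{k^{\Omega(1)}}$.

\begin{theorem}\label{thm:lpn}
Let $k$ be sufficiently large and $n=k(k+1)$. Suppose that deterministic finite
automata with $O(k^3)$ states on $\zo^n$ have a $(0.1,0.1)$-TDS learner with
queries for $\dtrain=\U$. Suppose that the learner and its hypothesis run in
time $T\le\exp(k/8)/20$. Then LPN in dimension $k$ can be solved with advantage
$1/2$ in time $T\cdot\poly(k)$.
\end{theorem}

\begin{proof}
Write an input as $k$ blocks $(a_t,b_t)\in\F_2^k\times\F_2$. For
$\sigma,\omega\in\F_2^k$, let $f_{\sigma,\omega}$ equal $1$ when
$b_t+\langle a_t,\sigma\rangle\ne\omega_t$ for at most $k/4$ indices $t$, and
$0$ otherwise. An automaton computes this function by storing its position, one
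parity bit and a counter.

The distinguisher runs the training phase on uniform examples and gives the
label $0$ to every example and query. It then draws a uniform $\bm\omega$. It
forms each test point by concatenating $k$ challenge samples and adding
$\bm\omega_t$ to the last bit of the $t$th one. Finally, it forms one more test
point $\mathbf x$. It answers ``uniform'' if the learner accepts and
$h(\mathbf x)=0$.

If the challenge samples are uniform, this is a legal run for the zero function
with no shift. The answer is then ``uniform'' with probability at least $0.81$.

Suppose instead that they are LPN samples with secret $\sigma$. The points
labeled in the training phase are independent of $\bm\omega$. By Hoeffding's
inequality, each of them has $f_{\sigma,\bm\omega}=1$ with probability at most
$\exp(-k/8)$. So, except with probability $0.05$, the run coincides with a legal
run for the target $f_{\sigma,\bm\omega}$. Again by Hoeffding's inequality,
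$f_{\sigma,\bm\omega}(\mathbf x)=0$ with probability at most $\exp(-k/32)$. By
soundness, the answer is ``uniform'' with probability at most
$0.05+0.1+0.1+\exp(-k/32)\le0.3$.
\end{proof}

\subsection{Halfspaces with Boolean Queries}

Our last result applies the method of Angluin and Kharitonov \cite{AK95}, using
the fact that one linear equation can verify a signature. We assume a stateless
signature scheme, with deterministic signing and verification, that
polynomial-size circuits cannot existentially forge under a chosen-message
attack. Such a scheme exists if there are one-way functions secure against
polynomial-size circuits \cite{Rom90,Gol04}.

\begin{theorem}\label{thm:halfspaces}
Assume that such a scheme exists. If halfspaces over $\zo^n$ have a
distribution-free PQ learner that runs in time $\poly(n,1/\eps,1/\delta)$ and
queries only points of $\zo^n$, then they have such a learner that makes no
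queries. The same holds for quasi-polynomial time, if the scheme is secure
against circuits of quasi-polynomial size.
\end{theorem}

\begin{proof}
Generate keys with security parameter $\lambda=\lambda_0\lceil n/(\eps\delta)\rceil$,
where $\lambda_0$ is a large constant. Write the verification algorithm, with
the public key fixed, as a NAND circuit whose inputs are a message $x\in\zo^n$
and a signature. Bits $a,b,c$ satisfy $c=\neg(a\wedge b)$ exactly when
$a+b+2c-d-2=0$ for some bit $d$. Let $z$ be a Boolean vector that lists a
message $x$, a signature, a value for each gate and a slack bit $d$ for each
gate. Let $E_1(z),E_2(z),\dots$ be the left sides of the gate equ, together
with the output bit minus $1$. Each $E_t(z)$ is an integer in $[-3,2]$. Hence
the affine function $A(z)=\sum_t10^tE_t(z)$ vanishes exactly when $z$ describes
an accepting run of the verifier.

Let $\Phi(x)$ be the vector $z$ obtained by signing $x$ and running the
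verifier. If the target is $f(x)=\one[w\cdot x\ge\theta]$, define the halfspace
\[
F(z)=\one\bigl[W\cdot A(z)+w\cdot x\ge\theta\bigr],
\qquad\text{where }W>\|w\|_1+|\theta|.
\]
Then $F\circ\Phi=f$. We run the given learner with parameters $(\eps,\delta/2)$
on the images of our examples under $\Phi$, and return $h\circ\Phi$ and
$g\circ\Phi$.

We answer a query $z$ as follows. If $A(z)\ne0$, then $F(z)=\one[A(z)>0]$. If
$A(z)=0$ and the message in $z$ is one of the training points drawn so far, then
$F(z)$ is the label of that point. Otherwise we abort. In that case $z$ contains
a valid signature of a message that has not been signed, because no test point
is drawn during the training phase.

If the probability of aborting exceeded $1/\lambda$ for infinitely many
$\lambda$, then fixing the best labeled training sample and the best coins of
the learner would give a family of circuits that forges signatures. So for large
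$\lambda_0$ this probability is at most $1/\lambda\le\delta/2$. When we do not
abort, the simulation is exact.
\end{proof}

A PQ learner for halfspaces that makes no queries gives a PAC learner for
intersections of halfspaces \cite{KK21,KPSV26}. The latter problem is hard under
lattice assumptions \cite{KS09}.

\section*{Discussion}

Queries can remove distributional assumptions from learning with distribution
shift even when they cannot identify the target. It is enough for them to
confine the unknown part of the target to regions simple enough to be monitored
at test time. This is possible for tree ensembles and, assuming LPN, impossible
for automata. It would be interesting to characterize the classes for which it
is possible.

For ensembles, our algorithm needs exact scores. An ensemble that reveals only
its majority vote can represent any DNF formula, and for DNF, queries do not
help even without shift, assuming one-way functions \cite{AK95}. We leave open
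whether approximate scores suffice, whether the number of queries can be made
polynomial while the time remains quasi-polynomial, and whether the
$\log\log n$ gap between Theorems~\ref{thm:main} and~\ref{thm:sq} can be closed.

\appendix
\section{Useful Facts from Probability Theory}

\begin{fact}\label{fact:binomial}
If $\mathbf b\sim\mathrm{Bin}(t,1/2)$ and $a\ge0$, then
$\Pr[\mathbf b\le a]\le2^a(3/4)^t\le2^{a-2t/5}$.
\end{fact}

\begin{proof}
Apply Markov's inequality to $2^{-\mathbf b}$, whose mean is $(3/4)^t$. The
second inequality holds because $(3/4)^5\le1/4$.
\end{proof}

\begin{fact}[Uniform Convergence, see {\cite[Theorem 6.8]{SB14}}]\label{fact:vc}
There is a constant $C$ with the following property. Let $\mathcal A$ be a
family of sets of VC dimension $d$, and let $\widehat{\mathcal D}$ be the
empirical distribution of at least $C(d+\log(1/\delta))/\alpha^2$ independent
samples from $\mathcal D$. Then, with probability at least $1-\delta$, every
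$A\in\mathcal A$ satisfies $|\widehat{\mathcal D}(A)-\mathcal D(A)|\le\alpha$.
\end{fact}

\end{document}
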